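\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\pr}{\bf Pr}
\DeclareMathOperator*{\av}{\bf E}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\tv}[1]{\left\lVert #1 \right\rVert_{\mathrm{TV}}}
\newcommand{\rea}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\lazy}{\bar P}

\title{The Mixing Time of the Dikin Walk from a Typical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $n$-dimensional polytope given by $m$ inequalities, the Gaussian
Dikin walk is known to mix in $O(mn)$ steps from a warm start. From a
single point, the best bound in the literature is $\widetilde O(mn^2)$.
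We show that the same walk is within $\eps$ of uniform after
$O(mn\log\frac1\eps)$ steps from every point outside an $\eps$ fraction
of the polytope. This bound is optimal, and it contains the warm-start
theorem with no logarithmic loss. It also shows that a single run yields
nearly independent samples. The proof rests on a new isoperimetric
inequality for the log-barrier: away from one fixed set of small measure,
sets of measure $e^{-k}$ expand faster than Lov\'asz's inequality
guarantees, by a factor of order $k^{3/5}$.
\end{abstract}

\noindent\emph{Keywords:} Polytopes, Dikin walk, Average mixing time,
Isoperimetry, Localization.

\section{Introduction}
Random walks have been the main tool for sampling from a convex body
since the work of Dyer, Frieze and Kannan~\cite{DFK}. Their analysis
usually bounds the conductance, which controls convergence from a
\emph{warm start}, that is, from a distribution whose density relative to
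the target is at most a constant. Such a guarantee concerns the output
averaged over the starting point. It does not say that the walk has
forgotten where it began. For example, the lazy walk on a bounded-degree
expander with $2^n$ vertices mixes in $O(1)$ steps from every warm start,
yet it needs $\Omega(n)$ steps from every vertex.

For a polytope $K\subseteq\rea^n$ with $m$ inequalities, Kannan and
Narayanan~\cite{KN} introduced the Dikin walk, whose steps are shaped by
the Hessian of the log-barrier, and proved that it mixes in $O(mn)$ steps
from a warm start. Narayanan~\cite{Nar} treated its Gaussian version, and
Sachdeva and Vishnoi~\cite{SV} gave a short proof of the same bound for
that version. When the walk starts at a point, its first move can have
density $e^{\Omega(n)}$, and these analyses lose a factor of $n$, as in
the expander. They give $O(mn^2\log m)$ steps, even from a point far from
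the boundary~\cite{KN,Nar}. To our knowledge this bound has not been
improved; see~\cite[Table~1]{GSTY}.

Later work has made progress by changing the algorithm. Reweighting the
constraints~\cite{CDWY,LLV,Kook} leads to walks that mix in
$\widetilde O(n^2)$ steps from a warm start, as shown by Chen and
Kook~\cite{CK} and by Lu~\cite{Lu}. Kook and Vempala~\cite{KV} produce a
warm start in $\widetilde O(mn)$ steps by annealing through a sequence of
targets. Gu, Shi, Tian and Yang~\cite{GSTY} combine annealing with a
different chain and need $\widetilde O(m)$ iterations.

We keep the walk of~\cite{Nar,SV} as it is and strengthen the conclusion.
We prove that $O(mn)$ steps suffice from each individual starting point,
apart from a small fraction of $K$. Some points have to be excluded,
because the mixing time from $x$ is unbounded as $x$ approaches the
boundary.

\subsection{The Gaussian Dikin walk}
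Let $s_i(x):=a_i^\top x-b_i$ with $a_i\neq0$, and suppose that
$K:=\{x: s_i(x)>0 \text{ for all } i\in[m]\}$ is bounded and non-empty.
In particular $m>n$. The Hessian of the log-barrier and the local norm at
$x\in K$ are
\[
H(x):=\sum_{i\in[m]}\frac{a_ia_i^\top}{s_i(x)^2},\qquad
\norm{v}_x^2:=v^\top H(x)v .
\]
Let $g_x$ be the Gaussian density with mean $x$ and covariance
$\frac{r^2}{n}H(x)^{-1}$, where $r$ is a small constant. We allow any
target $\pi$ on $K$ with density proportional to $e^{-\theta^\top x}$.
The Gaussian Dikin walk moves from $x$ to $z\in K$ with density
\[
p_x(z):=\min\bigl\{g_x(z),\ e^{-\theta^\top(z-x)}g_z(x)\bigr\},
\]
and otherwise does not move. It is reversible with respect to $\pi$. For
$\theta=0$ the target is uniform, and this is the walk analyzed
in~\cite{SV}.

For a Markov kernel $P$, we write $P_x$ for $P(x,\cdot)$ and
$\lazy:=\frac12(I+P)$ for its lazy version. The quantity we study is
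\[
d_t(x):=\tv{\lazy^t(x,\cdot)-\pi},
\]
where $\tv{\mu-\nu}:=\sup_S|\mu(S)-\nu(S)|$. All sets are Borel,
logarithms are natural, and $\norm{\cdot}_2$ is the norm of $L^2(\pi)$.

\subsection{Typical Points, Isoperimetry, and Mixing Time}
Call $\pi$ a \emph{log-concave target} if it has a density $e^{-V}$ on
$K$, with $V$ smooth and convex. Call a partition $S_1,S_2,S_3$ of $K$
\emph{$\Delta$-separated} if $\norm{x-y}_x\ge\Delta$ for all $x\in S_1$
and $y\in S_2$. The warm-start bound comes from the following inequality.
It is the isoperimetric inequality for the cross-ratio distance $\sigma$,
combined with the estimate $\sigma(x,y)\ge\norm{x-y}_x/\sqrt m$
from~\cite{KN} (see~\cite[Lemma~9]{SV}).

\begin{theorem}[Lov\'asz~\cite{Lov}; Lov\'asz and Vempala~\cite{LV}]
\label{thm:lovasz}
For a log-concave target $\pi$ and a $\Delta$-separated partition, we
have $\pi(S_3)\ge\frac{\Delta}{\sqrt m}\,\pi(S_1)\pi(S_2)$.
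\end{theorem}

\noindent Our main result is the following.

\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ such that, for every polytope $K$
as above, every $\theta\in\rea^n$ and every $r\in(0,10^{-5}]$, the
Gaussian Dikin walk satisfies
\[
\Bigl(\int_K d_t(x)^2\,d\pi(x)\Bigr)^{1/2}
\le C\exp\Bigl(-\frac{c\,r^2\,t}{mn}\Bigr)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

For constant $r$ and $\eps\in(0,\frac12]$, this has three consequences.
\begin{enumerate}
\item By Markov's inequality, after $t=O(mn\log\frac1\eps)$ steps we have
$d_t(x)\le\eps$ for all $x$ outside a set of measure $\eps$.
\item For any initial distribution $\mu\ll\pi$, we have
$\tv{\mu\lazy^t-\pi}\le\int d_t\,d\mu\le\norm{d\mu/d\pi}_2\norm{d_t}_2$.
This recovers the $O(mn)$ warm-start bound of~\cite{Nar,SV}.
\item Let $X_0,X_1,\dots$ be one run from a warm start $\mu$. For a
suitable $T=O(mn\log\frac N\eps)$, the joint law of
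$(X_0,X_T,\dots,X_{NT})$ is within $\eps$ of $\mu\otimes\pi^{\otimes N}$
in total variation. Indeed, replacing the $N$ blocks of steps by fresh
samples, one at a time from the first, costs at most
$\int d_T\,d\mu+(N-1)\int d_T\,d\pi$.
\end{enumerate}
The earlier bounds give the first and third statements only with
$\widetilde O(mn^2)$ steps. The rate in Theorem~\ref{thm:main} is optimal
for all $m\ge4n$; see Fact~\ref{fact:tight}. The theorem does not
identify the exceptional points, so it does not certify a prescribed
start such as the analytic center. Its constants are large, and we have
not tried to optimize them.

The time needed to make $\int d_t\,d\pi$ small is known as the average
mixing time~\cite{MS,WA}. On graphs, Espuny D\'iaz et al.~\cite{EMPS}
showed that rare bottlenecks can be disregarded when bounding it. We
follow that principle, together with the idea of Lov\'asz and
Kannan~\cite{LK} that small sets should be credited with larger
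conductance.

The proof uses just one property of the walk. We say that $P$ has
\emph{$(\Delta,\delta)$-overlap} if $\tv{P_x-P_y}\le1-\delta$ whenever
$\norm{x-y}_x\le\Delta$.

\begin{theorem}\label{thm:general}
Let $\Delta,\delta\in(0,1]$. Suppose that $P$ is reversible with respect
to a log-concave target $\pi$ and has $(\Delta,\delta)$-overlap. Put
$T_*:=m/\Delta^2+n\log(m/\Delta)$. Then
$\norm{d_t}_2\le Ce^{-ct/T_*}$ for all $t\ge0$, where $C,c>0$ depend only
on $\delta$.
\end{theorem}

The estimates of~\cite{SV} show that the Gaussian Dikin walk has
$(\frac{r}{100\sqrt n},\frac13)$-overlap; see Lemma~\ref{lem:overlap} in
the appendix. For this $\Delta$ we have $T_*=O(mn/r^2)$, so
Theorem~\ref{thm:main} follows from Theorem~\ref{thm:general}.

Theorem~\ref{thm:general} rests on two lemmas. The first improves
Theorem~\ref{thm:lovasz} for small sets.

\begin{lemma}\label{lem:iso}
For every $\eta>0$ there is $k_0\ge2$, depending only on $\eta$, with the
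following property. For every polytope $K$ and log-concave target $\pi$,
there is a set $B\subseteq K$ with $\pi(B)\le\eta$ such that, for all
$k\ge k_0$ and $\Delta>0$, every $\Delta$-separated partition with
$\pi(S_1)\le e^{-k}$ satisfies
\[
\pi(S_3)\ \ge\ \frac14\min\Bigl\{1,\frac{\Delta k^{3/5}}{\sqrt m}\Bigr\}
\bigl(\pi(S_1)-2\pi(S_1\cap B)\bigr).
\]
\end{lemma}

\noindent
The set $B$ cannot be omitted. In the unit cube with the inequality
$x_1>0$ repeated $m/2$ times, Theorem~\ref{thm:lovasz} is tight up to a
constant for $S_1=\{x_1<e^{-k}\}$, however large $k$ is. The exponent
$3/5$ matters only in that it exceeds the Gaussian exponent $1/2$. The
total time spent over all scales $k$ is then governed by the convergent
integral $\int^\infty k^{-6/5}dk$, which is why no factor of $\log n$
appears.

The second lemma says that, on average over the starting point, a
constant fraction of the mass becomes warm in $O(T_*)$ steps.

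\begin{lemma}\label{lem:warm}
Under the hypotheses of Theorem~\ref{thm:general}, there are a time
$t_1\le C'T_*$ and a measurable function $A:K\times K\to[0,M]$ such that
\[
\lazy^{t_1}(x,dy)\ge A(x,y)\,\pi(dy)\ \text{ for all }x\in K,
\qquad \iint A\,d\pi\,d\pi\ge\frac\delta8 .
\]
Here $C'$ and $M\ge1$ depend only on $\delta$.
\end{lemma}

\noindent
Its proof uses the fact that a walk with a stationary starting point is
in $B$ with probability at most $\eta$ at each time. We prove the two
lemmas in Sections~\ref{sec:iso} and~\ref{sec:warm}, and deduce
Theorem~\ref{thm:general} in Section~\ref{sec:boost}.

\section{Expansion of small sets in the local norm}\label{sec:iso}
This section proves Lemma~\ref{lem:iso}. We use the localization method
of Lov\'asz and Simonovits~\cite{LS}, in the following form. Here $\pi_D$
denotes $\pi$ conditioned on $D$.

\begin{fact}[{Klartag~\cite[Theorem~1.2]{Kla}}]\label{fact:needles}
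Let $D\subseteq K$ be open and convex, and let $0<\pi_D(S)<1$. Then
$\pi_D$ is a mixture of probability measures $\nu$, each of which has a
positive log-concave density on an open segment in $D$ and satisfies
$\nu(S)=\pi_D(S)$.
\end{fact}

\noindent
This is the cited theorem for the function $\one_S-\pi_D(S)$. That
function vanishes nowhere, so one-point needles carry no mass. The case
$n=1$ is trivial.

A needle is harmful if it moves quickly away from many nearby facets at
once, since it is then long in the local norm. We detect this with a
convex function $\Phi$, the part of the log-barrier that comes from
nearby facets. Before localizing, we cut $K$ into a few convex cells on
which $\Phi$ is nearly constant at most points. A harmful needle would
make $\Phi$ drop by more than this allows.

Rescaling an inequality does not change $H$, so from now on we assume that
$\int s_i\,d\pi=1$ for all $i$. Each $s_i$ has a log-concave law, and
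Fact~\ref{fact:slack} in the appendix gives
\begin{equation}\label{eq:slack}
\pi(s_i\le z)\le z\quad(z>0),\qquad \int e^{s_i/2}\,d\pi\le2 .
\end{equation}
In the next two propositions, $k$ exceeds a sufficiently large universal
constant, and
\[
L:=\log^2k,\qquad u:=k^{3/4},\qquad
\varphi_i:=\max\Bigl\{0,\log\frac1{us_i}\Bigr\},\qquad
\Phi:=\sum_{i\in[m]}\varphi_i .
\]

\begin{proposition}\label{prop:cells}
There are a finite family $\mathcal D_k$ of disjoint open convex subsets
of $K$, and a set $G_k\subseteq\bigcup\mathcal D_k$ with
$\pi(G_k)\ge1-6/L$, such that:
\begin{enumerate}
\item[(i)] every $D\in\mathcal D_k$ has $\pi(D)\ge e^{-k/2}$, and
$\sum_ie^{s_i/2}\le Lm$ on its closure;
\item[(ii)] $\sum_i\min\{u,1/s_i\}^2\le Lmu$ on $G_k$;
\item[(iii)] $|\Phi(x)-\Phi(y)|\le2mL^{3/2}k^{-5/4}$ whenever
$x,y\in G_k$ lie in the same $D\in\mathcal D_k$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:needle}
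Let $\nu$ be a probability measure with a positive log-concave density on
an open segment in some $D\in\mathcal D_k$. Every $\Delta$-separated
partition with $\nu(S_1)\le e^{-k/2}$ satisfies
\begin{equation}\label{eq:needle}
\nu(S_3)\ge\frac12\min\Bigl\{1,\frac{\Delta k^{3/5}}{\sqrt m}\Bigr\}
\bigl(\nu(S_1)-2\nu(S_1\setminus G_k)\bigr).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Suppose that $\pi(S_1)\le e^{-k}$. By (i), $\pi_D(S_1)\le e^{-k/2}$ for
each $D\in\mathcal D_k$. Inequality~\eqref{eq:needle} is linear in $\nu$,
so Fact~\ref{fact:needles} and Proposition~\ref{prop:needle} show that it
holds for $\pi_D$. (It is trivial if $\pi_D(S_1)=0$.) It also holds for
the restriction of $\pi$ to the complement of the cells: that set misses
$G_k$, so the right side is non-positive. Hence \eqref{eq:needle} holds
for $\pi$.

Let $k_0:=2^{l_0}$ and $B:=\bigcup_{l\ge l_0}(K\setminus G_{2^l})$. For
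$l_0$ large in terms of $\eta$, we have
$\pi(B)\le\sum_{l\ge l_0}6/(l\log2)^2\le\eta$. Given $k\ge k_0$, apply
the inequality just proved with the power of two in $(k/2,k]$. This loses
a factor of at most $2^{3/5}\le2$.
\end{proof}

The cells are cut out by random hyperplanes parallel to the facets. This
is in the spirit of random sampling in computational geometry~\cite{CS}
and of conditioning to reduce correlations~\cite{RT}.

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Let $\Omega:=\{x\in K:\sum_ie^{s_i(x)/2}<Lm\}$, which is convex.
By~\eqref{eq:slack}, $\pi(K\setminus\Omega)\le2/L$. Also,
\[
\int\min\{u,1/s_i\}^2\,d\pi=\int_0^u2z\,\pi(s_i<1/z)\,dz\le2u ,
\]
so the inequality in (ii) fails on a set of measure at most $2/L$.

Put $\kappa:=ku/(mL^2)$. Choose $\xi_1,\dots,\xi_m$ independently and
uniformly from $[0,1)$, and define
\[
Z_i(x):=\lfloor\kappa\varphi_i(x)+\xi_i\rfloor,\qquad
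Z:=(\one_\Omega,Z_1,\dots,Z_m).
\]
Each $Z_i$ is a monotone function of $s_i$. Thus the level sets of $Z$
inside $\Omega$ are convex.

We first show that $Z$ nearly determines $\Phi$. For fixed $x$, the
$Z_i(x)$ are independent, with mean $\kappa\varphi_i(x)$ and variance at
most $\kappa\varphi_i(x)$. By~\eqref{eq:slack},
$\pi(\varphi_i\ge z)\le e^{-z}/u$ for $z>0$, and so
$\int\Phi\,d\pi\le m/u$. Therefore
\[
\av_\xi\int\Bigl(\Phi-\frac1\kappa\sum_iZ_i\Bigr)^2d\pi
\le\frac{m}{u\kappa}=m^2L^2k^{-5/2}.
\]
It follows that the set $E_1$ on which
$|\Phi-\kappa^{-1}\sum_iZ_i|>mL^{3/2}k^{-5/4}$ has
$\av_\xi\pi(E_1)\le1/L$.

Next we bound the Shannon entropy $\mathrm{Ent}(Z)$ of $Z$ under $\pi$.
The vector $Z$ is determined by $\one_\Omega$ and the indicators of the
events $\{Z_i\ge l\}=\{\varphi_i\ge(l-\xi_i)/\kappa\}$, for $i\in[m]$ and
$l\ge1$. The indicator of an event of probability at most $p\le1$ has
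entropy at most $p\log(e/p)$. Subadditivity of entropy, followed by
averaging over $\xi$, gives
\[
\av_\xi\mathrm{Ent}(Z)
\le1+m\kappa\int_0^\infty\frac{e^{-z}}u\,(1+z+\log u)\,dz
=1+\frac{k(2+\log u)}{L^2}\le\frac k{2L}.
\]
Let $E_2$ be the union of the level sets of $Z$ of measure less than
$e^{-k/2}$. Then $\frac k2\pi(E_2)\le\mathrm{Ent}(Z)$, so
$\av_\xi\pi(E_2)\le1/L$.

Fix $\xi$ with $\pi(E_1)+\pi(E_2)\le2/L$. Let $\mathcal D_k$ consist of
the interiors of the level sets contained in $\Omega\setminus E_2$. Their
boundaries have measure zero. Let $G_k$ consist of the points of
$\bigcup\mathcal D_k$ that lie outside $E_1$ and satisfy the inequality
in (ii). Then $\pi(G_k)\ge1-6/L$, and (i) and (ii) hold by construction.
Property (iii) holds because $\sum_iZ_i$ is constant on each cell.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needle}]
Parametrize the segment as $x(z)=x(0)+zv$ with $z\in(0,1)$, and identify
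points with their parameters. Let $f$ and $F$ be the density and the
distribution function of $\nu$. Since $f$ is log-concave, so are $F$ and
$1-F$.

\smallskip\noindent\emph{Reduction to an interval.}
By continuity, $\norm{x-y}_x\ge\Delta$ for all $x\in S_1$ and all $y$ in
the closure $\overline{S_2}$. So the components of
$(0,1)\setminus\overline{S_2}$ cover the part of $S_1$ on the segment.
It is enough to prove~\eqref{eq:needle} for the restriction of $\nu$ to
each component $J=(\alpha,\beta)$. Note that $J\subseteq S_1\cup S_3$.
There is nothing to prove if $\nu(J\cap S_3)\ge\nu(J\cap S_1)$, or if
$2\nu(J\cap S_1\setminus G_k)\ge\nu(J\cap S_1)$. We may thus assume that
\[
w:=\nu(J)\le2e^{-k/2},\qquad \nu(J\cap S_1\cap G_k)\ge w/4 .
\]
Reversing the segment if necessary, we may also assume that
$1-F(\beta)\ge(1-w)/2\ge1/3$. Then $\beta<1$, and so
$\beta\in\overline{S_2}$. Define the length $\ell:=w/f(\beta)$.

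The ratio $f/(1-F)$ is non-decreasing, so $f\le3f(\beta)$ on $J$. Hence
$J\cap S_1\cap G_k$ has Lebesgue measure at least $\ell/12$. Choose
\begin{equation}\label{eq:pair}
z_0,z_1\in J\cap S_1\cap G_k\quad\text{with}\quad z_1-z_0\ge\ell/13 .
\end{equation}
Concavity of $\log F$ gives
$0=\log F(1)\le\log F(\beta)+(1-\beta)f(\beta)/F(\beta)$. As
$w\le F(\beta)\le2/3$ and $k$ is large, we obtain
$(1-\beta)f(\beta)\ge F(\beta)\log\frac1{F(\beta)}\ge w\log\frac1w\ge wk/3$.
That is,
\begin{equation}\label{eq:short}
\ell\le3(1-\beta)/k .
\end{equation}

\smallskip\noindent\emph{The local norm along the needle.}
We claim that
\begin{equation}\label{eq:speed}
\ell^2\norm{v}_{x(z)}^2\le mk^{-6/5}\qquad\text{for all }z\in[z_1,\beta].
\end{equation}
Write $\dot s_i:=a_i^\top v$ and $\rho_i:=\ell\dot s_i/s_i(z_1)$. We
divide the constraints with $\dot s_i\ne0$ into three groups.

First suppose that $\dot s_i<0$. Since $s_i(1)\ge0$, we have
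$s_i(z)\ge(1-\beta)|\dot s_i|$ for $z\le\beta$. By~\eqref{eq:short},
\begin{equation}\label{eq:decreasing}
\ell|\dot s_i|/s_i(z)\le3/k .
\end{equation}
These constraints contribute at most $9m/k^2$ to the left side
of~\eqref{eq:speed}. Every other constraint has $s_i(z)\ge s_i(z_1)$, and
contributes at most $\rho_i^2$.

Second, suppose that $\dot s_i>0$ and $s_i(z_1)\ge1/u$. Put
$y_i:=s_i(1)\ge\dot s_i$. By~\eqref{eq:short},
$\rho_i\le\frac3k\,y_i\min\{u,1/s_i(z_1)\}$. For all $y\ge0$ we have
$y^2\le4L(1+e^{y/2}/k)$. This is clear for $y\le2\log k$, and beyond that
point $y^2e^{-y/2}$ is decreasing. Using (ii) at $z_1$ and (i) at the
endpoint $x(1)$, we see that this group contributes at most
\[
\frac{36L}{k^2}\Bigl(Lmu+\frac{u^2Lm}k\Bigr)\le72L^2mk^{-5/4}.
\]

Third, consider the set $I:=\{i:s_i(z_1)<1/u\}$. The number
$-\sum_{i\in I}\rho_i/\ell$ is a subgradient at $z_1$ of the convex
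function $z\mapsto\Phi(x(z))$. Thus
\[
\frac{z_1-z_0}{\ell}\sum_{i\in I}\rho_i\le\Phi(x(z_0))-\Phi(x(z_1)).
\]
By~\eqref{eq:pair} and (iii), $\sum_{i\in I}\rho_i\le26mL^{3/2}k^{-5/4}$.
By (ii), $|I|\le Lm/u$. So, by~\eqref{eq:decreasing}, the negative terms
in this sum have total size at most $3Lmk^{-7/4}$. Each positive term is
at most $13$, because $s_i(z_1)\ge(z_1-z_0)\dot s_i$. Therefore
\[
\sum_{i\in I,\ \dot s_i>0}\rho_i^2
\le13\bigl(26mL^{3/2}k^{-5/4}+3Lmk^{-7/4}\bigr).
\]
The three groups together contribute at most $500L^2mk^{-5/4}$. For large
$k$ this is at most $mk^{-6/5}$, which proves~\eqref{eq:speed}.

\smallskip\noindent\emph{The gap next to $\beta$.}
Let $\zeta:=\ell\Delta k^{3/5}/\sqrt m$. If $z\in S_1\cap[z_1,\beta)$,
then $(\beta-z)\norm v_{x(z)}\ge\Delta$, so $z\le\beta-\zeta$
by~\eqref{eq:speed}. This applies to $z_1$ in particular, and hence
$(\beta-\zeta,\beta)\subseteq J\cap S_3$. Using the concavity of $\log F$
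once more,
\[
\nu(J\cap S_3)\ge F(\beta)\bigl(1-e^{-\zeta f(\beta)/F(\beta)}\bigr)
\ge\frac12\min\{F(\beta),\zeta f(\beta)\}
\ge\frac w2\min\Bigl\{1,\frac\zeta\ell\Bigr\}.
\]
Since $w\ge\nu(J\cap S_1)$, this proves~\eqref{eq:needle} on $J$.
\end{proof}

\section{Warming up from a typical point}\label{sec:warm}
We now prove Lemma~\ref{lem:warm}. Take $k_0$ and $B$ from
Lemma~\ref{lem:iso} with $\eta=\delta/32$, and let $M:=e^{k_0}$. We track
a convex potential that charges each level $\lambda$ of the density for
the time needed to cross it. For $\lambda\ge0$, let
\[
\omega(\lambda):=1+\frac{m}{\Delta^2}\bigl(\log(\lambda+e^2)\bigr)^{-6/5}.
\]
Differentiation shows that $\omega(\lambda)$ is decreasing and that
$\lambda\omega(\lambda)$ is increasing. Define $\psi$ and $\Psi$ by
\[
\psi(0)=\psi'(0)=0,\qquad
\psi''(\lambda)=\frac{\omega(\lambda)}{1+\lambda},\qquad
\Psi(h):=\int\psi(h)\,d\pi .
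\]
Proposition~\ref{prop:first} gives a crude bound on the density after one
step. Proposition~\ref{prop:drop} shows that $\Psi$ keeps falling as long
as much of the mass has density above $M$ and lies outside $B$.

\begin{proposition}\label{prop:first}
Let $\Lambda:=32(36m^2/\Delta)^n$. There are functions
$h_0^x:K\to[0,\Lambda]$, with $h_0^x(y)$ jointly measurable in $(x,y)$,
such that $h_0^x\,\pi\le\lazy_x$ for all $x$, and
$\iint h_0^x(y)\,d\pi(y)\,d\pi(x)\ge\delta/4$.
\end{proposition}

\begin{proposition}\label{prop:drop}
Let $h\ge0$ be bounded, with $\int h\,d\pi\le1$. Then
$\Psi(\lazy h)\le\Psi(h)$, and
\[
\int(h-M)_+\,d\pi\le2\int_Bh\,d\pi
+\frac{200}\delta\sqrt{\Psi(h)-\Psi(\lazy h)} .
\]
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Let $h_t^x:=\lazy^th_0^x$, and let $\av_x$ denote the average over
$x\sim\pi$. By reversibility, $h_t^x\,\pi$ is the measure obtained by
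running the lazy walk for $t$ steps from $h_0^x\,\pi$. Thus
$h_t^x\,\pi\le\lazy^{t+1}(x,\cdot)$. Conservation of mass and
stationarity give
\[
\av_x\int h_t^x\,d\pi\ge\frac\delta4,\qquad
\av_x\int_Bh_t^x\,d\pi\le\pi(B)\le\frac\delta{32}.
\]
On $[0,\Lambda]$ we have $\psi(\lambda)\le\lambda\psi'(\Lambda)$. The
substitution $z=\log(1+\lambda)$ then shows that
\[
\Psi(h_0^x)\le\psi'(\Lambda)
\le\log(1+\Lambda)+\frac m{\Delta^2}\int_0^\infty\max\{2,z\}^{-6/5}dz
\le\log(1+\Lambda)+\frac{6m}{\Delta^2}=:\Psi_0 .
\]
Note that $\Psi_0=O(T_*)$. Let $T:=\lceil(3200/\delta^2)^2\Psi_0\rceil$.
Since $\Psi\ge0$, some $t<T$ satisfies
$\av_x[\Psi(h_t^x)-\Psi(h_{t+1}^x)]\le\Psi_0/T$. For this $t$,
Proposition~\ref{prop:drop} and Jensen's inequality give
\[
\av_x\int(h_t^x-M)_+\,d\pi
\le\frac\delta{16}+\frac{200}\delta\sqrt{\frac{\Psi_0}T}\le\frac\delta8 .
\]
The lemma follows with $t_1:=t+1$ and $A(x,y):=\min\{h_t^x(y),M\}$.
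\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Let $f$ be the density of $\pi$, and let $f^*:=\sup f$. For every
$z\in K$, log-concavity gives
$\int_K\sqrt{f(x)f(z)}\,dx\le\int_Kf(\frac{x+z}2)\,dx\le2^n$. Hence
$\int\sqrt{f^*/f}\,d\pi\le2^n$. By Markov's inequality
and~\eqref{eq:slack}, the points $x$ with
\begin{equation}\label{eq:good}
f(x)\ge4^{-n-2}f^*\qquad\text{and}\qquad\min_is_i(x)\ge\frac1{4m}
\end{equation}
form a set of measure at least $1/2$. The set
$K':=\{y\in K:\sum_is_i(y)\le2m\}$ also has measure at least $1/2$.

Fix $x$ satisfying~\eqref{eq:good}. For $y\in K'$ we have
$\norm{y-x}_x\le\sum_i(1+s_i(y)/s_i(x))\le9m^2$. Let
$\tau:=\Delta/(9m^2)$ and $E:=x+\tau(K'-x)$. All points of $E$ are within
$\Delta$ of $x$ in the local norm at $x$. Moreover,
$f(x+\tau(y-x))\ge\min\{f(x),f(y)\}\ge4^{-n-2}f(y)$, and so
\[
\pi(E)\ge\tau^n4^{-n-2}\pi(K')\ge1/\Lambda .
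\]
The mixture $\mu:=\pi(E)^{-1}\int_EP_y\,d\pi(y)$ satisfies
$\mu\le\Lambda\pi$ by stationarity, and $\tv{P_x-\mu}\le1-\delta$ by
overlap. So the measure $\min\{P_x,\Lambda\pi\}$ has mass at least
$\delta$.

Now, for every $x\in K$, let $h_0^x$ be the density of
$\frac12\min\{P_x,\Lambda\pi\}$ with respect to $\pi$. These densities
can be chosen jointly measurable because the Borel $\sigma$-algebra is
countably generated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drop}]
For $S\subseteq K$, let $Q(S):=\int_SP_x(K\setminus S)\,d\pi(x)$. As
in~\cite{Lov}, define
\[
S_1:=\{x\in S:P_x(K\setminus S)<\delta/2\},\qquad
S_2:=\{y\in K\setminus S:P_y(S)<\delta/2\},
\]
and let $S_3$ be the rest of $K$. By overlap, this partition is
$\Delta$-separated. Since $Q(S)=Q(K\setminus S)$,
\begin{equation}\label{eq:flow}
Q(S)\ge\frac\delta4\,\pi(S_3).
\end{equation}
Suppose that $\pi(S)\le e^{-k}$ with $k\ge k_0$. Substituting
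$\pi(S_1)\ge\pi(S)-\pi(S_3)$ into Lemma~\ref{lem:iso} and rearranging, we
get
\[
Q(S)\ge\frac\delta{20}\min\Bigl\{1,\frac{\Delta k^{3/5}}{\sqrt m}\Bigr\}
\bigl(\pi(S)-2\pi(S\cap B)\bigr).
\]
For $\lambda\ge M$, this applies to $S_\lambda:=\{h>\lambda\}$ with
$k=\log\lambda$. As $\log(\lambda+e^2)\le2k$, the minimum above is at
least $1/(2\sqrt{\omega(\lambda)})$. Integrating over $\lambda\ge M$
yields
\begin{equation}\label{eq:lower}
\int_0^\infty\sqrt{\omega(\lambda)}\,Q(S_\lambda)\,d\lambda
\ge\frac\delta{40}\Bigl(\int(h-M)_+\,d\pi-2\int_Bh\,d\pi\Bigr).
\end{equation}

To bound the left side from above, draw $X\sim\pi$ and $Y\sim P_X$. Let
$h_+$ and $h_-$ be the larger and the smaller of $h(X)$ and $h(Y)$. Then
$2Q(S_\lambda)=\pr[h_-\le\lambda<h_+]$. Since $\lambda\omega(\lambda)$ is
increasing,
\[
\int_{h_-}^{h_+}\sqrt{\omega(\lambda)}\,d\lambda
\le2\sqrt{h_+\omega(h_+)}\bigl(\sqrt{h_+}-\sqrt{h_-}\bigr)
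\le2\sqrt{\omega(h_+)}\,(h_+-h_-).
\]
We have $\av[1+h_+]\le3$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
\int_0^\infty\sqrt{\omega(\lambda)}\,Q(S_\lambda)\,d\lambda
\le\av\bigl[\sqrt{\omega(h_+)}(h_+-h_-)\bigr]
\le\sqrt{3\av\bigl[\psi''(h_+)(h_+-h_-)^2\bigr]} .
\end{equation}
Finally, $\lazy h(X)=\av[\frac12(h_++h_-)\mid X]$. By Jensen's
inequality, and because $\psi''$ is decreasing,
\[
\Psi(h)-\Psi(\lazy h)
\ge\av\Bigl[\frac{\psi(h_+)+\psi(h_-)}2-\psi\Bigl(\frac{h_++h_-}2\Bigr)\Bigr]
\ge\frac18\av\bigl[\psi''(h_+)(h_+-h_-)^2\bigr].
\]
Together with~\eqref{eq:lower}, \eqref{eq:upper} and $40\sqrt{24}\le200$,
this proves the proposition.
\end{proof}

\section{From partial warmth to exponential convergence}\label{sec:boost}
Lemma~\ref{lem:warm} handles a constant fraction of the mass. To handle
the rest, we split off the warm part repeatedly, in the manner of
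Nummelin~\cite{Num}. Between attempts, the spectral gap spreads out the
remaining mass.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first recall the spectral gap. Let $\pi(S)\le1/2$, and form
$S_1,S_2,S_3$ as in~\eqref{eq:flow}. Either $\pi(S_3)\ge\pi(S)/2$, or
else $\pi(S_1)\ge\pi(S)/2$ and $\pi(S_2)\ge1/4$. Using
Theorem~\ref{thm:lovasz} in the second case, we get
$Q(S)\ge\frac{\delta\Delta}{32\sqrt m}\pi(S)$ in both. By Cheeger's
inequality~\cite{LawSok}, the positive semidefinite operator $\lazy$ has
spectral gap $\Omega(\delta^2\Delta^2/m)$. Put $\gamma:=\delta/8$. There
is then a time $t_2=O_\delta(m/\Delta^2)$ such that $U:=\lazy^{t_2}$
satisfies
\begin{equation}\label{eq:gap}
\Bigl\lVert Uf-\int f\,d\pi\Bigr\rVert_2\le\frac\gamma4\norm f_2
\qquad\text{for all }f\in L^2(\pi).
\end{equation}

Take $t_1$, $M$ and $A$ from Lemma~\ref{lem:warm}. Write
$Af(x):=\int A(x,y)f(y)\,d\pi(y)$, and let $R:=\lazy^{t_1}-A$. The kernel
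$R$ is non-negative and dominated by $\lazy^{t_1}$, so it is a
contraction on $L^2(\pi)$. Also $0\le R\one\le1$ and
$\int R\one\,d\pi\le1-\gamma$, whence $\norm{R\one}_2\le1-\gamma/2$.
By~\eqref{eq:gap}, the non-negative kernel $N:=RU$ satisfies
\begin{equation}\label{eq:residual}
\norm{Nf}_2\le\Bigl|\int f\,d\pi\Bigr|\,\norm{R\one}_2+\frac\gamma4\norm f_2
\le\Bigl(1-\frac\gamma4\Bigr)\norm f_2 .
\end{equation}

Let $T:=t_1+t_2$ and $W:=\lazy^{T}=AU+N$. For $l\ge1$, telescoping gives
\[
W^l=N^l+\sum_{j=0}^{l-1}N^jA\,UW^{l-1-j}.
\]
Apply this to $f=\one_S-\pi(S)$, which has mean zero and satisfies
$|f|\le1$. By~\eqref{eq:gap},
$\lVert UW^{l-1-j}f\rVert_2\le(\gamma/4)^{l-j}$. Moreover,
$|Ag|\le M\norm g_2$ pointwise for every $g\in L^2(\pi)$. Taking the
supremum over $S$, we obtain
\[
d_{lT}(x)\le M\sum_{j=0}^l\Bigl(\frac\gamma4\Bigr)^{l-j}(N^j\one)(x)
\qquad\text{for every }x\in K .
\]
Now~\eqref{eq:residual} gives $\norm{d_{lT}}_2\le2M(1-\gamma/4)^l$. The
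theorem follows, since $T=O_\delta(T_*)$ and $d_t(x)$ is at most $1$ and
non-increasing in $t$.
\end{proof}

\appendix
\section{One step of the Gaussian Dikin walk}
\begin{lemma}[after~\cite{SV}]\label{lem:overlap}
For $r\le10^{-5}$ and every $\theta$, the Gaussian Dikin walk has
$(\Delta,\frac13)$-overlap with $\Delta=\frac r{100\sqrt n}$.
\end{lemma}

\begin{proof}
Let $q_x(z):=\min\{g_x(z),g_z(x)\}$ for $z\in K$, and $q_x(z):=0$
elsewhere. Lemma~4 of~\cite{SV} says that $\int q_x\ge1-\eps$ for all
$x\in K$, provided that $\eps\in(0,\frac12]$ and
$r\le\frac\eps{100}(\log\frac{50}\eps)^{-3/2}$. We use it with
$\eps=1/20$.

Let $\norm{x-y}_x\le\Delta$. We compare the proposals as
in~\cite[Lemma~3]{SV}.\footnote{The last line of that proof bounds
$c^2/r^2$ by $c^2$. We keep this term, which only requires $\Delta$ to be
smaller by a constant factor.} Since $|s_i(y)/s_i(x)-1|\le\Delta$ for all
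$i$, the eigenvalues $\lambda_j$ of $H(x)H(y)^{-1}$ lie in
$[(1-\Delta)^2,(1+\Delta)^2]$. Thus
$\lambda_j-1-\log\lambda_j\le(\lambda_j-1)^2/\lambda_j\le7\Delta^2$, and
\[
2\,\mathrm{D_{KL}}(g_y\|g_x)
=\sum_{j=1}^n(\lambda_j-1-\log\lambda_j)+\frac n{r^2}\norm{x-y}_x^2
\le7n\Delta^2+\frac{n\Delta^2}{r^2}\le2\cdot10^{-4}.
\]
Pinsker's inequality gives $\tv{g_x-g_y}\le1/100$.

Let $E:=\{z\in\rea^n:\theta^\top z\le\min\{\theta^\top x,\theta^\top y\}\}$.
By symmetry, at least one of $g_x,g_y$ gives $E$ mass at least $1/2$. On
$E\cap K$ we have $p_x\ge q_x$ and $p_y\ge q_y$. Hence
\[
\int_K\min\{p_x,p_y\}\ge\int_E\min\{g_x,g_y\}-\frac2{20}
\ge\frac12-\frac1{100}-\frac1{10}\ge\frac13 .\qedhere
\]
\end{proof}

The lower bound uses the standard example of a cube with a repeated
facet, mentioned in~\cite{LLV}.

\begin{fact}\label{fact:tight}
For all $m\ge4n$ and $r\le10^{-5}$, there is a polytope on which the
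Gaussian Dikin walk with $\theta=0$ satisfies
$\int d_t\,d\pi\ge\frac16\bigl(1-\frac{6r^2}{mn}\bigr)^t$ for all $t$.
\end{fact}

\begin{proof}
Take $(0,1)^n$, with the inequality $x_1>0$ listed $m-2n+1$ times. Then
$H$ is diagonal and $H_{11}\ge m/2$. The function $f(x):=x_1-\frac12$ has
$\norm f_2^2=1/12$ and $\langle f,(I-\lazy)f\rangle\le r^2/(2mn)$. The
spectrum of $\lazy$ lies in $[0,1]$, so Jensen's inequality gives
$\langle f,\lazy^tf\rangle\ge\frac1{12}(1-\frac{6r^2}{mn})^t$. It remains
to note that $|f|\le\frac12$ and $|\lazy^tf|\le d_t$.
\end{proof}

\section{Tails of log-concave slacks}
The following bounds are classical.

\begin{fact}\label{fact:slack}
Let $s$ be a positive random variable with a log-concave density and mean
$1$. Then $\pr[s\le z]\le z$ for all $z>0$, and $\av e^{s/2}\le2$.
\end{fact}

\begin{proof}
The function $\Gamma(z):=-\log\pr[s>z]$ is convex, and $\Gamma(0)=0$.
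Since $\Gamma(s)$ is a standard exponential variable, Jensen's inequality
gives $\Gamma(1)\le1$. Thus $\pr[s\le z]\le\Gamma(z)\le z$ for $z\le1$.

As $\Gamma(z)/z$ is non-decreasing, the function $\pr[s>z]-e^{-z}$
changes sign at most once on $(0,\infty)$, from positive to negative. Its
integral is zero, so its integral against the increasing function
$e^{z/2}$ is non-positive. Therefore
\[
\av e^{s/2}=1+\frac12\int_0^\infty e^{z/2}\pr[s>z]\,dz
\le1+\frac12\int_0^\infty e^{-z/2}\,dz=2 .\qedhere
\]
\end{proof}

\end{document}
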